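# SECOND-ORDER CONE APPROXIMATIONS ALGORITHMS FOR GENERAL CONVEX CONIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua proved an iteration bound for his primal-dual second-order cone approximations algorithm on symmetric cones and raised the question of extending it to other cones. We show that the unmodified algorithm, with radius $r\le 1/2$, works for every regular convex cone and every $\vartheta$-logarithmically homogeneous, self-concordant barrier. Started from a strictly feasible pair in its usual neighborhood, with $r=1/2$, it reduces the duality gap by a factor $\varepsilon$ within $1+\lceil\sqrt{\vartheta+1}\,\ln(1/\varepsilon)\rceil$ iterations. Some restriction on the radius is necessary, since the algorithm can break down for every $r$ close to $1$. A one-sided variant, which uses the search direction of Renegar and Sondjaja, takes $O(\sqrt\vartheta\ln(1/\varepsilon))$ iterations for all such cones and barriers and every fixed $r<1$. For symmetric cones with their standard barriers, we determine the leading constant in the worst-case iteration count of Chua's algorithm up to a factor $\sqrt{1-r}$, for every $r<1$.

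*Mathematics Subject Classification.* 90C25, 90C51, 90C22.

*Key words and phrases.* Second-order cone, nonsymmetric conic programming, self-concordant barrier, affine scaling, primal-dual method.

## 1. Introduction

This paper studies algorithms that solve a convex conic programming (CCP) problem through a sequence of problems over a single second-order cone.

A logarithmically homogeneous, self-concordant barrier [12] attaches a local norm to each point of an open convex cone. A local ball of radius $r<1$ generates a second-order cone inside the given cone, and a linear optimization problem over this smaller cone can be solved in closed form.

Chua [2] built an algorithm that solves such problems for the dual and the primal in turn. For a symmetric cone of rank $n>2$ with its standard barrier, he proved that every iteration after the first removes at least a fraction $c_r/\sqrt n$ of the duality gap, where
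$$c_r=\frac{(1-r)^2}{16}\min\Big\{r^2,\frac8{23}\Big\}\le\frac1{256}.$$
The algorithm can be written down for any barrier. Its analysis, including the proof that its subproblems are feasible, uses identities special to symmetric cones, and the extension to other cones is left open in [2, Section 5].

Renegar and Sondjaja [14] later gave a related algorithm that avoids the alternation. With the help of the Helton–Vinnikov theorem, they proved a square-root iteration bound for hyperbolicity cones. We know of no earlier bound for Chua's algorithm beyond symmetric cones, or for the Renegar–Sondjaja step beyond hyperbolicity cones.

We remove both restrictions on the cone. Let $\vartheta$ be the barrier parameter, and suppose that a strictly feasible starting pair in the neighborhood of radius $r$ is given. We prove the following about the number of iterations needed to reduce the gap by a factor $\varepsilon$.

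1. For every regular cone, every barrier and every fixed $r\le1/2$, Chua's algorithm is well defined and takes $O(\sqrt\vartheta\ln\frac1\varepsilon)$ iterations. At $r=1/2$ the leading constant is $1$. The statement is false for $r$ close to $1$.
2. For symmetric cones with their standard barriers and every $r<1$, the leading constant is at most $1/(4r\sqrt{1-r})$, and it cannot be less than $1/(4r)$. At $r=2/3$ the upper bound is below $0.65$. The best constant obtainable from $c_r$ is $256$.
3. In both settings, $\vartheta$ may be replaced in the order of the bound by $1+\bar\nu$. Here $\bar\nu\le\vartheta$ is the smaller of the parameters of the primal and dual barriers restricted to the respective feasible sets.
4. With a fixed step rule, the Renegar–Sondjaja direction gives $O(\sqrt\vartheta\ln\frac1\varepsilon)$ iterations for every regular cone, every barrier and every fixed $r<1$. This method does not use the conjugate barrier.

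The worst-case order $\sqrt\vartheta\ln\frac1\varepsilon$ is already attained on general cones by path-following methods [10, 11, 12, 13]. We do not lower this order, and item 2 shows that Chua's algorithm cannot do so. All bounds count iterations in exact arithmetic.

Two observations drive the analysis. First, the multiplier of one subproblem yields a point well inside the cone of the next. Second, the primal and dual improvements associated with a subproblem have a product that does not depend on the multiplier. This product, suitably normalized, is a cross ratio of four objective values, and such cross ratios accumulate through a reverse triangle inequality.

Section 2 introduces the approximating cones. Section 3 analyzes Chua's algorithm and gives the two examples that limit what can be proved about it. Section 4 treats all radii below $1$, and Section 5 compares the results with earlier work. Three estimates for Newton steps are proved in the Appendix.

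## 2. Second-Order Cone Approximations

Let $\mathbb E$ be a Euclidean space with inner product $\langle\cdot,\cdot\rangle$. Let $K\subset\mathbb E$ be a nonempty, open, convex cone that is regular, meaning that its closure contains no line. We write $K^*$ for the interior of its dual cone.

### 2.1. Barriers and Their Conjugates

By a *barrier with parameter $\vartheta$* for $K$ we always mean a $\vartheta$-logarithmically homogeneous, self-concordant barrier. This is a $C^3$ function $f:K\to\mathbb R$ with positive definite Hessian that tends to $+\infty$ at the boundary of $K$ and satisfies
$$|D^3f(x)[u,u,u]|\le2\big(D^2f(x)[u,u]\big)^{3/2},\qquad f(tx)=f(x)-\vartheta\ln t\quad(t>0).$$
Its gradient and Hessian are $g$ and $H$. We put
$$\langle u,w\rangle_x=\langle u,H(x)w\rangle,\qquad \|u\|_x=\langle u,u\rangle_x^{1/2},\qquad\|v\|_x^*=\langle v,H(x)^{-1}v\rangle^{1/2}.$$

We use the following facts from [12, Chapter 2]. One has $\vartheta\ge1$, $H(x)x=-g(x)$ and $\|x\|_x^2=\vartheta$. Moreover,
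$$|D^3f(x)[u_1,u_2,u_3]|\le2\|u_1\|_x\|u_2\|_x\|u_3\|_x. \tag{1}$$
If $\|h\|_x=r<1$ and $0\le t\le1$, then
$$x+th\in K\quad\text{and}\quad\|h\|_{x+th}\le\frac r{1-rt}. \tag{2}$$
The conjugate $f^*(s)=\sup_{x\in K}\{-\langle s,x\rangle-f(x)\}$ is a barrier with parameter $\vartheta$ for $K^*$, and $f^{**}=f$. The map $-g$ is a bijection from $K$ onto $K^*$, and the gradient $g^*$ and Hessian $H^*$ of $f^*$ satisfy
$$-g^*(-g(x))=x,\qquad H^*(-g(x))=H(x)^{-1}. \tag{3}$$

A barrier is *hyperbolic* if it equals $-\ln p$ for a homogeneous hyperbolic polynomial $p$ whose hyperbolicity cone is $K$; see [4, 5]. The standard barrier $-\ln\det$ of a symmetric cone is hyperbolic, and its parameter is the rank of the cone [3]. Under the trace inner product its conjugate differs from it by a constant [2, Proposition 11], so the conjugate is hyperbolic as well.

### 2.2. The Approximating Cones and Their Normals

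Fix $r\in(0,1)$. For $x\in K$, let $C_r^*(x)$ be the closed cone generated by the ball $\{s:\|s+g(x)\|_x^*\le r\}$. In the inner product associated with $\|\cdot\|_x^*$, the center $-g(x)$ has length $\sqrt\vartheta$, and its product with $s$ is $\langle x,s\rangle$. Hence
$$C_r^*(x)=\Big\{s\in\mathbb E:\ \langle x,s\rangle\ge\sqrt{\vartheta-r^2}\,\|s\|_x^*\Big\}. \tag{4}$$
This is the cone $\operatorname{cl}K_r^*(-g(x))$ of [2]. By (3), and by (2) applied to $f^*$, it is contained in $K^*\cup\{0\}$.

For $x\in K$ and $s\in K^*$, define
$$d(x,s)=\min_{t>0}\|ts+g(x)\|_x^*=\Big(\vartheta-\frac{\langle x,s\rangle^2}{(\|s\|_x^*)^2}\Big)^{1/2}.$$
Then $s\in C_r^*(x)$ if and only if $d(x,s)\le r$. The value $d(x,s)$ is unchanged by positive scaling of either argument. The minimum is attained at $t=\langle x,s\rangle/(\|s\|_x^*)^2$, and with this $t$ we set
$$h(x,s)=x-tH(x)^{-1}s,\qquad\text{so that}\qquad ts=-g(x)-H(x)h(x,s). \tag{5}$$

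Exchanging $(K,f)$ with $(K^*,f^*)$ gives a cone $C_r(s)\subset K\cup\{0\}$ and a function $d^*(s,x)$. The cone $C_r(s)$ is generated by the closed local ball of radius $r$ at $-g^*(s)$. A point $x\in K$ belongs to it if and only if $d^*(s,x)\le r$.

**Proposition 1.** *Let $x\in K$, $s\in K^*$ and $h=h(x,s)$. Then*
$$\|h\|_x=d(x,s),\qquad\langle h,s\rangle=0,\qquad\langle h,x\rangle_x=d(x,s)^2. \tag{6}$$
*If $d(x,s)=r$, and $s'\in K^*$ satisfies $d(x,s')\le\lambda\le r$, then*
$$\langle h,s'\rangle\ge\frac{r(r-\lambda)}\vartheta\,\langle x,s'\rangle. \tag{7}$$

*Proof.* The first two identities follow from (5) and the value of $t$. The third follows from $H(x)x=H(x)h+ts$.

Let $t'$ and $h'$ be the corresponding quantities for $s'$, so that $t's'=H(x)(x-h')$. Then
$$\langle h,t's'\rangle=r^2-\langle h,h'\rangle_x\ge r^2-r\lambda\ge0,\qquad 0<\langle x,t's'\rangle=\vartheta-d(x,s')^2\le\vartheta.$$
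Dividing the first estimate by the second gives (7). □

### 2.3. Newton Residuals

For $r\in(0,1)$ and $\kappa\in(0,1]$, let
$$R_f(r,\kappa)=\sup\big\{\|g(x+\kappa h)-g(x)-H(x)h\|_{x+\kappa h}^*:\ x\in K,\ \|h\|_x=r\big\}.$$
Suppose that a linear perturbation of $f$ has Newton decrement $r$ at some point. Then $R_f(r,\kappa)$ bounds its decrement after a Newton step damped by the factor $\kappa$.

**Proposition 2.** *Let $f$ be a barrier and let $0<r<1$.*

1. *If $r\le1/2$, then $R_f(r,1)\le r^2(1+r)$.*
2. *$R_f(r,1/4)\le r-r(1-r)/5$.*
3. *If $f$ is hyperbolic, then $R_f(r,1)\le r^2$.*

*Proof.* See Lemmas 12, 13 and 14 in the Appendix. □

*Remark 1.* The classical estimate is $R_f(r,1)\le r^2/(1-r)^2$ [12], which is below $r$ only when $r<(3-\sqrt5)/2$. Hildebrand [7] describes the worst case over all self-concordant functions through an optimal control problem. For full steps his bound has to be evaluated numerically. For sufficiently short steps he obtains the sharp value $r-\kappa r(1-r)$, and statement 2 is a slightly weaker estimate of this type. Our proofs of statements 1 and 2 adopt his view of self-concordance as a differential constraint along the step.

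## 3. The Primal-Dual Algorithm on General Cones

### 3.1. Description of Algorithm

Let $L\subset\mathbb E$ be a linear subspace, and put $\mathcal A=L+\hat x$ and $\mathcal B=L^\perp+\hat s$. We consider the problems
$$(CPP)\quad\inf\{\langle\hat s,x\rangle:x\in\mathcal A\cap\operatorname{cl}K\},\qquad\quad(CPD)\quad\inf\{\langle\hat x,s\rangle:s\in\mathcal B\cap\operatorname{cl}K^*\}.$$
As in [2], we assume that both are strictly feasible, and we exclude trivial cases by assuming $\hat x\notin L$ and $\hat s\notin L^\perp$. In particular, neither $\mathcal A$ nor $\mathcal B$ contains the origin.

For $x\in\mathcal A$ and $s\in\mathcal B$, let $P(x)$ and $D(s)$ be the amounts by which their objective values exceed the respective optimal values. Strong duality gives
$$\langle x,s\rangle=P(x)+D(s). \tag{8}$$

The following is the algorithm of [2], written for an arbitrary barrier.

**Primal-Dual Second-Order Cone Approximations Algorithm.** The input is a pair $x_0\in\mathcal A\cap K$, $s_0\in\mathcal B\cap K^*$ with $d(x_0,s_0)\le r$, and a tolerance $\varepsilon\in(0,1)$. For $k=0,1,\dots$, until $\langle x_k,s_k\rangle\le\varepsilon\langle x_0,s_0\rangle$:

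- (a) Let $s_{k+1}$ minimize $\langle\hat x,s\rangle$ over $\mathcal B\cap C_r^*(x_k)$.
- (b) Let $x_{k+1}$ minimize $\langle\hat s,x\rangle$ over $\mathcal A\cap C_r(s_{k+1})$.

For the standard barrier of a symmetric cone, $d(x,s)=d^*(s,x)$, so $x_k$ is feasible in step (b). This identity fails in general, and we need another feasible point.

### 3.2. Optimization over a Second-Order Cone

The statements in this subsection and the next concern step (a). Each has a *mirror image* for step (b), obtained by exchanging $(K,f,L,\hat x)$ with $(K^*,f^*,L^\perp,\hat s)$.

**Proposition 3.** *Let $x\in\mathcal A\cap K$, and suppose that $\mathcal B\cap C_r^*(x)$ is nonempty. Then $\langle\hat x,\cdot\rangle$ has a unique minimizer $s$ on this set. It satisfies $s\in K^*$ and $d(x,s)=r$. With $h=h(x,s)$, there is a unique $\rho\ge0$ such that*
$$h-\rho x\in L. \tag{9}$$

*Proof.* On $\mathcal B$, the objective differs from $\langle x,\cdot\rangle$ by a constant. By (4), the sublevel sets of $\langle x,\cdot\rangle$ in $C_r^*(x)$ are compact, so a minimizer $s$ exists. Since $0\notin\mathcal B$, it lies in $K^*$.

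Since $x\notin L$, the objective is not constant on $\mathcal B$. Every minimizer therefore satisfies the inequality in (4) with equality, and so $d(x,s)=r$. The midpoint of two distinct minimizers would satisfy that inequality strictly, which proves uniqueness.

The gradient of $\langle x,\cdot\rangle-\sqrt{\vartheta-r^2}\,\|\cdot\|_x^*$ at $s$ is $h$. By optimality, no $u\in L^\perp$ satisfies both $\langle h,u\rangle>0$ and $\langle x,u\rangle<0$. Gordan's theorem gives $\alpha,\beta\ge0$, not both zero, with $\alpha h-\beta x\in L$. Because $x\notin L$, we have $\alpha>0$, and $\rho=\beta/\alpha$ is the only number satisfying (9). □

In the setting of Proposition 3, define the *trial points*
$$x^{(\kappa)}=\frac{x+\kappa h}{1+\kappa\rho},\qquad0<\kappa\le1. \tag{10}$$

**Proposition 4.** *Each trial point lies in $\mathcal A\cap K$, and*
$$P(x)-P(x^{(\kappa)})=\kappa\rho\,\langle x^{(\kappa)},s\rangle\ge0. \tag{11}$$
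*Furthermore,*
$$d(x^{(\kappa)},s)\le R_f(r,\kappa)\qquad\text{and}\qquad d^*(s,x^{(1)})\le R_{f^*}(r,1). \tag{12}$$

*Proof.* Membership in $K$ follows from (2), and membership in $\mathcal A$ from (9). Since $\langle h,s\rangle=0$, we have $\langle x,s\rangle=(1+\kappa\rho)\langle x^{(\kappa)},s\rangle$. Together with (8), this gives (11).

Let $t$ be as in (5). Then
$$ts+g(x+\kappa h)=g(x+\kappa h)-g(x)-H(x)h,$$
so $d(x+\kappa h,s)\le R_f(r,\kappa)$.

For the second bound, put $y=-g(x)$ and $\delta=-H(x)h$, so that $y+\delta=ts$. By (3), the local norm of $\delta$ at $y$ with respect to $f^*$ is $r$, and
$$g^*(y+\delta)-g^*(y)-H^*(y)\delta=g^*(ts)+x+h.$$
Hence $d^*(ts,x+h)\le R_{f^*}(r,1)$. Both inequalities in (12) now follow from scale invariance. □

Thus $x^{(1)}$ is feasible in step (b) whenever $R_{f^*}(r,1)\le r$. The algorithm never has to compute this point.

### 3.3. A Measure of Progress

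For strictly feasible pairs $z=(x,s)$ and $z'=(x',s')$, write $z\succeq z'$ if $P(x)\ge P(x')$ and $D(s)\ge D(s')$. In that case define $\tau(z,z')\ge0$ by
$$\sinh^2\tau(z,z')=\frac{\big(P(x)-P(x')\big)\big(D(s)-D(s')\big)}{\langle x,s\rangle\,\langle x',s'\rangle}. \tag{13}$$
By (8), the right side is a cross ratio of the four numbers $P(x)$, $P(x')$, $-D(s')$, $-D(s)$. Inequality (14) below is an instance of the reverse triangle inequality of Lorentzian geometry, and we prove it directly.

**Proposition 5.** *If $z_0\succeq z_1\succeq z_2$, then*
$$\tau(z_0,z_2)\ge\tau(z_0,z_1)+\tau(z_1,z_2). \tag{14}$$
*If $z=(x,s)\succeq z'=(x',s')$ and $\tau=\tau(z,z')$, then*
$$\langle x',s'\rangle\le e^{-2\tau}\langle x,s\rangle\qquad\text{and}\qquad\langle x',s'\rangle\sinh^2\tau\le\min\{P(x),D(s)\}. \tag{15}$$

*Proof.* Let $P_i$ and $D_i$ be the two errors of $z_i$. Put $G_i=P_i+D_i$ and $\tau_{ij}=\tau(z_i,z_j)$. Adding $1$ to (13) gives
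$$\cosh^2\tau_{ij}=\frac{(P_i+D_j)(P_j+D_i)}{G_iG_j}.$$
Expanding the products verifies the identities
$$\begin{aligned}
G_1(P_0-P_2)&=(P_0-P_1)(P_2+D_1)+(P_1-P_2)(P_0+D_1),\\
G_1(D_0-D_2)&=(D_0-D_1)(P_1+D_2)+(D_1-D_2)(P_1+D_0).
\end{aligned}$$
All four terms on the right are nonnegative. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
G_1\sqrt{(P_0-P_2)(D_0-D_2)}\ge{}&\sqrt{(P_0-P_1)(D_0-D_1)(P_2+D_1)(P_1+D_2)}\\
&+\sqrt{(P_1-P_2)(D_1-D_2)(P_0+D_1)(P_1+D_0)}.
\end{aligned}$$
After division by $G_1\sqrt{G_0G_2}$, this reads
$$\sinh\tau_{02}\ge\sinh\tau_{01}\cosh\tau_{12}+\sinh\tau_{12}\cosh\tau_{01}=\sinh(\tau_{01}+\tau_{12}).$$

For (15), let $G$ and $G'$ be the gaps of $z$ and $z'$. The two factors in the numerator of (13) sum to $G-G'$, so
$$\sinh^2\tau\le\frac{(G-G')^2}{4GG'}=\sinh^2\Big(\frac12\ln\frac G{G'}\Big).$$
Finally, $G'\sinh^2\tau\le P(x)D(s)/G\le\min\{P(x),D(s)\}$. □

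For $x\in K$, define
$$\nu(x)=\max\{\langle g(x),u\rangle^2:\ u\in L,\ \|u\|_x\le1\}\in[0,\vartheta].$$
Its supremum over $\mathcal A\cap K$ is the parameter of the restriction of $f$ to that set, regarded as a self-concordant barrier in the sense of [12]. Define $\nu^*(s)$ in the same way from $f^*$ and $L^\perp$.

**Proposition 6.** *Let $(x,s')$ be strictly feasible with $d(x,s')\le\lambda<r$. Let $s$ and $x^{(\kappa)}$ be given by Proposition 3 and (10). Then $(x,s')\succeq(x^{(\kappa)},s)$ and*
$$\sinh^2\tau\big((x,s'),(x^{(\kappa)},s)\big)\ge\frac{\kappa r(r-\lambda)}\vartheta. \tag{16}$$
*If $\nu(x)\le\vartheta/2$, then also*
$$\langle x,s\rangle\le\Big(1-\frac{r-\lambda}{1+\sqrt{2\nu(x)}}\Big)\langle x,s'\rangle. \tag{17}$$

*Proof.* The order relation follows from (11) and the optimality of $s$. Since $s'-s\in L^\perp$, relation (9) gives $\langle h-\rho x,s'-s\rangle=0$. Using (6), (7) and (8), we obtain
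$$\rho\,\frac{D(s')-D(s)}{\langle x,s'\rangle}=\frac{\langle h,s'\rangle}{\langle x,s'\rangle}\ge\frac{r(r-\lambda)}\vartheta. \tag{18}$$
By (11), the left side of (16) is $\kappa$ times the left side of (18). This proves (16).

For (17), let $u=\rho x-h\in L$ and $\zeta=\langle-g(x),u\rangle=\rho\vartheta-r^2$. By (6),
$$\|u\|_x^2=\rho^2\vartheta-2\rho r^2+r^2\le\frac{\zeta^2}\vartheta+r^2.$$
Therefore $\zeta^2\le\nu(x)\|u\|_x^2\le\zeta^2/2+\nu(x)r^2$. It follows that
$$\rho\vartheta\le r^2+r\sqrt{2\nu(x)}\le r\big(1+\sqrt{2\nu(x)}\big).$$
Inserting this bound in (18) gives (17). □

### 3.4. Analysis of Algorithm

Write $G_k=\langle x_k,s_k\rangle$. We disregard the stopping test, so that the sequence of iterates is infinite.

**Theorem 7.** *Let $K$ be a regular, open, convex cone, and let $f$ be a barrier with parameter $\vartheta$ for $K$. Suppose that*
$$\max\{R_f(r,1),R_{f^*}(r,1)\}\le\lambda<r<1. \tag{19}$$
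*This holds in each of the following cases.*

- *(I) $K$ and $f$ are arbitrary, $r\le1/2$, and $\lambda=r^2(1+r)$.*
- *(II) $K$ is symmetric, $f$ is its standard barrier, $r<1$, and $\lambda=r^2$.*

*Put $c=\sqrt{r(r-\lambda)}$ and $\sigma=\operatorname{arsinh}(c/\sqrt\vartheta)$. Then every subproblem of the algorithm in Section 3.1 has a unique solution, and all iterates are strictly feasible. For all $k\ge1$,*
$$G_k\le e^{-4(k-1)\sigma}G_0,\qquad G_k\sinh^2\big(2(k-1)\sigma\big)\le\min\{P(x_0),D(s_0)\}, \tag{20}$$
*and*
$$\frac{G_{k+1}}{G_k}\le\min\Big\{e^{-2\sigma},\ 1-\frac{r-\lambda}{1+\sqrt{2\nu_k}}\Big\},\qquad\text{where }\nu_k=\min\{\nu(x_k),\nu^*(s_{k+1})\}. \tag{21}$$

*Proof.* Proposition 2, applied to $f$ and to $f^*$, gives (19) in cases (I) and (II).

We first show that the iterates exist. Step (a) is feasible for $k=0$ by the choice of the starting pair. Suppose that $x_k$ is strictly feasible and that step (a) is feasible at index $k$. Proposition 3 gives $s_{k+1}$. Let $\bar x_k$ be the associated trial point with $\kappa=1$. By (12),
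$$d^*(s_{k+1},\bar x_k)\le\lambda. \tag{22}$$
Thus step (b) is feasible, and the mirror image of Proposition 3 gives $x_{k+1}$. Let $\bar s_{k+1}\in\mathcal B\cap K^*$ be the trial point of this subproblem, again with $\kappa=1$. The mirror image of (12) gives
$$d(x_{k+1},\bar s_{k+1})\le\lambda. \tag{23}$$
Hence step (a) is feasible at index $k+1$, which completes the induction.

From (11), its mirror image, and optimality, we have $D(s_0)\ge D(s_1)$ and
$$P(x_k)\ge P(\bar x_k)\ge P(x_{k+1})\quad(k\ge0),\qquad D(s_k)\ge D(\bar s_k)\ge D(s_{k+1})\quad(k\ge1).$$
By (22) and (23), Proposition 6 and its mirror image apply with $\kappa=1$. They give, for every $k\ge1$,
$$\tau\big((\bar x_{k-1},s_k),(x_k,\bar s_k)\big)\ge\sigma,\qquad\tau\big((x_k,\bar s_k),(\bar x_k,s_{k+1})\big)\ge\sigma. \tag{24}$$

Now consider the chain
$$(x_0,s_0)\succeq(\bar x_0,s_1)\succeq(x_1,\bar s_1)\succeq(\bar x_1,s_2)\succeq\dots\succeq(\bar x_{k-1},s_k)\succeq(x_k,s_k).$$
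It contains $2(k-1)$ links of the form (24). By (14), $\tau\big((x_0,s_0),(x_k,s_k)\big)\ge2(k-1)\sigma$, and (20) follows from (15).

The same argument, applied to the chain
$$(x_k,s_k)\succeq(x_k,\bar s_k)\succeq(\bar x_k,s_{k+1})\succeq(x_{k+1},s_{k+1}),$$
gives $G_{k+1}\le e^{-2\sigma}G_k$. To prove the remaining bound in (21), put $\theta=(r-\lambda)/(1+\sqrt{2\nu_k})$ and distinguish two cases.

*Case 1: $\nu_k\le\vartheta/2$.* If $\nu_k=\nu(x_k)$, then (17) gives
$$G_{k+1}\le\langle x_k,s_{k+1}\rangle\le(1-\theta)\langle x_k,\bar s_k\rangle\le(1-\theta)G_k.$$
If $\nu_k=\nu^*(s_{k+1})$, then the mirror image of (17) gives
$$G_{k+1}\le(1-\theta)\langle\bar x_k,s_{k+1}\rangle\le(1-\theta)G_k.$$

*Case 2: $\nu_k>\vartheta/2$.* Since $c\ge r-\lambda$, we have $\sinh\sigma\ge(r-\lambda)/\sqrt{2\nu_k}$. Since $e^{2\sigma}\ge1+\sinh\sigma$,
$$1-\frac{G_{k+1}}{G_k}\ge\frac{\sinh\sigma}{1+\sinh\sigma}\ge\frac{r-\lambda}{r-\lambda+\sqrt{2\nu_k}}\ge\theta.\qquad□$$

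**Corollary 8.** *Let $c=r\sqrt{1-r-r^2}$ in case (I) and $c=r\sqrt{1-r}$ in case (II). Let $\bar\nu$ be the smaller of $\sup_{\mathcal A\cap K}\nu$ and $\sup_{\mathcal B\cap K^*}\nu^*$. In either case, the algorithm stops after at most*
$$1+\Big\lceil\min\Big\{\frac{\sqrt{\vartheta+1}}{4c},\ \frac{r(1+\sqrt{2\bar\nu})}{c^2}\Big\}\ln\frac1\varepsilon\Big\rceil$$
*iterations. In particular, with $r=1/2$ it stops after at most $1+\lceil\sqrt{\vartheta+1}\,\ln\frac1\varepsilon\rceil$ iterations, for every regular cone and every barrier.*

*Proof.* We have $\sigma\ge\tanh\sigma=c/\sqrt{\vartheta+c^2}\ge c/\sqrt{\vartheta+1}$ and $r-\lambda=c^2/r$. Apply (20) and (21), noting that $G_1\le G_0$. For $r=1/2$, case (I) gives $c=1/4$. □

*Remark 2.* In semidefinite programming, $|\operatorname{tr}X^{-1}U|\le\sqrt{\operatorname{rank}U}\,\|U\|_X$. Suppose that all matrices in $L$, or all matrices in $L^\perp$, have rank at most $m$. Then $\bar\nu\le m$, and for fixed $r$ the algorithm takes $O(\sqrt m\ln\frac1\varepsilon)$ iterations, whatever the order of the matrices. An example is the constraint $\begin{pmatrix}I&W\\W^T&I\end{pmatrix}\succeq0$ in the semidefinite order, where $W$ ranges over an affine space of matrices with at most $m/2$ rows. A bound in terms of the restricted parameter is classical for primal path following [12]. Inequality (21) shows that Chua's algorithm attains it without knowing the parameter, and benefits from the better of the two sides at each iteration.

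### 3.5. Limits of the Analysis

Our first example bounds the leading constant from below.

**Proposition 9.** *Let $n$ be even and $0<r<1$. There is a semidefinite programming problem of order $n$ on which the algorithm, with the standard barrier and a starting pair on the central path, needs at least*
$$\frac{\sqrt{n-2r^2}}{4r}\,\ln\frac1\varepsilon$$
*iterations for every $\varepsilon\in(0,1)$.*

*Proof.* Partition matrices into blocks of order $m=n/2$. Let $L$ consist of the symmetric matrices $\operatorname{diag}(U,0)$, and take
$$\hat x=\operatorname{diag}(0,I),\qquad\hat s=\operatorname{diag}(I,0),\qquad x_0=s_0=I.$$
These data are invariant under conjugation by block diagonal orthogonal matrices. The subproblems have unique solutions, so the iterates are invariant too. Thus $x_k=\operatorname{diag}(\xi_kI,I)$ and $s_k=\operatorname{diag}(I,\eta_kI)$.

For a pair of this form, the conic constraint of either subproblem reads
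$$m(\xi+\eta)\ge\sqrt{n-r^2}\,\sqrt{m(\xi^2+\eta^2)}.$$
This is equivalent to $|\xi-\eta|\le\omega(\xi+\eta)$, where $\omega=r/\sqrt{n-r^2}<1$. With $q=(1-\omega)/(1+\omega)$, we get $\eta_{k+1}=q\xi_k$ and $\xi_{k+1}=q\eta_{k+1}$. Hence
$$G_k\ge q^{2k}G_0=e^{-4k\operatorname{artanh}\omega}\,G_0.$$
It remains to note that $\operatorname{artanh}\omega\le\omega/\sqrt{1-\omega^2}=r/\sqrt{n-2r^2}$. □

For large rank and small $\varepsilon$, the worst-case leading constant in case (II) therefore lies between $1/(4r)$ and $1/(4r\sqrt{1-r})$.

The second example shows that case (I) cannot be extended to all $r<1$, even for hyperbolic barriers.

**Proposition 10.** *Let $K=\mathbb R^3_{++}$ and*
$$f(x)=-\ln x_1-\ln x_2-\ln x_3-\ln(x_1+x_2),$$
*where the subscripts denote coordinates. There is $r_0<1$ such that, for every $r\in(r_0,1)$, some problem over $K$ has a starting pair on the central path for which step (b) of the first iteration is infeasible.*

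*Proof.* Here $\vartheta=4$. Let $e=(1,1,1)$ and $s=-g(e)=(\frac32,\frac32,1)$. For small $\delta>0$, put
$$x=(\delta,1,\gamma),\qquad\gamma=\frac34+6\delta,\qquad\Delta=1+\frac{1+\delta^2}{(1+\delta)^2}=2-2\delta+O(\delta^2).$$
Since $H(x)(\delta^2,1,0)=\Delta\,(1,1,0)$, we have
$$H(x)^{-1}s=\frac3{2\Delta}\,(\delta^2,1,j\gamma),\qquad\text{where }j=\frac{2\gamma\Delta}3=1+7\delta+O(\delta^2).$$
It follows that $\langle x,s\rangle=\frac94+\frac{15}2\delta$ and $(\|s\|_x^*)^2=\frac{27}{16}+\frac{81}8\delta+O(\delta^2)$. Therefore
$$d(x,s)^2=1-2\delta+O(\delta^2). \tag{25}$$

Let $\Pi$ be the plane spanned by $x$ and $H(x)^{-1}s$. A normal vector to $\Pi$ is
$$\big(\gamma(j-1),\ \gamma\delta(\delta-j),\ \delta(1-\delta)\big)=\frac\delta4\,w+O(\delta^2),\qquad w=(21,-3,4).$$
We have $H(e)^{-1}=I-\frac16(1,1,0)^T(1,1,0)$. Hence, as $\delta\to0$, the squared distance from $e$ to $\Pi$ in the norm $\|\cdot\|_e$ tends to
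$$\frac{\langle w,e\rangle^2}{\langle w,H(e)^{-1}w\rangle}=\frac{22^2}{466-54}=\frac{121}{103}>1. \tag{26}$$
By (25), (26) and continuity, every $r<1$ sufficiently close to $1$ equals $d(x,s)$ for some $\delta$ at which this distance exceeds $1$. Fix such $r$ and $\delta$. Since $C_r(s)$ is generated by the local ball of radius $r$ at $e$, we have $\Pi\cap C_r(s)=\{0\}$.

Let $h=h(x,s)\in\Pi$. By (6), $h$ and $x$ are linearly independent. Take
$$L=\mathbb R\,(h-x),\qquad\hat x=x,\qquad\hat s=s.$$
The standing assumptions of Section 3.1 hold, and
$$\mathcal B=\{s':\ \langle x,s'\rangle-\langle x,s\rangle=\langle h,s'\rangle\}.$$
By (6), $\mathcal B$ contains $-\mu g(x)$ for $\mu=\langle x,s\rangle/(4-r^2)$. We start from the central pair $(x,-\mu g(x))$.

By (7), $\langle h,s'\rangle\ge0$ on $C_r^*(x)$, so step (a) returns $s$. Step (b) is then infeasible, because $\mathcal A\subset\Pi\setminus\{0\}$. □

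We have not determined the largest radius for which the algorithm works with all barriers.

## 4. Extension to All Radii

To cover the whole range $0<r<1$, we keep step (a) and move to a trial point in place of step (b).

**One-Sided Second-Order Cone Approximations Algorithm.** The input and stopping test are those of Section 3.1, with an additional parameter $\kappa\in(0,1]$. For $k=0,1,\dots$:

- (a) Let $s_{k+1}$ minimize $\langle\hat x,s\rangle$ over $\mathcal B\cap C_r^*(x_k)$.
- (b) Put $h_k=h(x_k,s_{k+1})$, find the number $\rho_k$ with $h_k-\rho_kx_k\in L$, and set
$$x_{k+1}=\frac{x_k+\kappa h_k}{1+\kappa\rho_k}.$$

Only $g$ and $H$ are evaluated. By (7), $h_k$ lies in the dual cone of $C_r^*(x_k)$, which is a second-order cone containing $K$. When $\rho_k>0$, the point $h_k/\rho_k$ lies in $\mathcal A$ and is orthogonal to $s_{k+1}$. It therefore solves the relaxation of $(CPP)$ over that larger cone. Moving toward the solution of this relaxation is the idea of Renegar and Sondjaja [14]. The algorithm above differs from theirs in the step length and in the class of barriers allowed.

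**Theorem 11.** *Let $K$ be a regular, open, convex cone, and let $f$ be a barrier with parameter $\vartheta$ for $K$. Choose $r$, $\kappa$ and $c$ according to any row of the following table.*

| Barrier | Radius | $\kappa$ | $c$ |
|---|---|---|---|
| arbitrary | $0<r<1$ | $1/4$ | $r\sqrt{(1-r)/20}$ |
| arbitrary | $0<r\le1/2$ | $1$ | $r\sqrt{1-r-r^2}$ |
| hyperbolic | $0<r<1$ | $1$ | $r\sqrt{1-r}$ |

*Put $\sigma=\operatorname{arsinh}(c/\sqrt\vartheta)$. Then the one-sided algorithm is well defined, its iterates are strictly feasible with $d(x_k,s_k)\le r$, and neither objective value ever increases. For all $k\ge1$,*
$$G_{k+1}\le e^{-2\sigma}G_k\qquad\text{and}\qquad G_{k+1}\sinh^2(k\sigma)\le\min\{P(x_0),D(s_0)\}.$$
*The algorithm stops after at most $1+\big\lceil\frac{\sqrt{\vartheta+1}}{2c}\ln\frac1\varepsilon\big\rceil$ iterations.*

*Proof.* In each row, Proposition 2 supplies $\lambda<r$ with $R_f(r,\kappa)\le\lambda$ and $c^2=\kappa r(r-\lambda)$.

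If $(x_k,s_k)$ is strictly feasible with $d(x_k,s_k)\le r$, then step (a) is feasible. Propositions 3 and 4 show that the next pair is strictly feasible, that $(x_k,s_k)\succeq(x_{k+1},s_{k+1})$, and that $d(x_{k+1},s_{k+1})\le\lambda$. By induction, this holds for all $k\ge0$.

For $k\ge1$, Proposition 6 with $s'=s_k$ gives $\tau\big((x_k,s_k),(x_{k+1},s_{k+1})\big)\ge\sigma$. Both inequalities follow from Proposition 5. The iteration count follows from $\sigma\ge c/\sqrt{\vartheta+1}$. □

## 5. Comparison with Earlier Algorithms

We first compare with [2], whose algorithm is the one in Section 3.1. Case (I) of Theorem 7 removes the assumption of symmetry. Case (II) strengthens [2, Theorem 6] in its own setting. Indeed, $e^{2\sigma}\ge1+2\sinh\sigma$ and $\sinh\sigma<1/2$, so (21) shows that every iteration after the first removes at least a fraction $r\sqrt{1-r}/\sqrt n$ of the gap. This exceeds $c_r/\sqrt n$ for all $r$. Over many iterations, (20) gains a further factor of about four when $n$ is large.

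The proof in [2] separates two cases according to the size of a multiplier, obtaining dual progress in one and primal progress in the other. A similar trade-off appears in [14]. Relations (11) and (18) give this trade-off an exact form. The multiplier cancels from the product, and Proposition 5 combines successive products without a case distinction.

Among cone affine scaling methods, those of [1, 16] treat semidefinite and linear programming, and that of [14] treats hyperbolic programming. For semidefinite programming, the theorem of [14] guarantees a reduction by the factor $1-\beta/(\beta+\sqrt n)$, with $\beta=r\sqrt{(1-r)/8}$, in at least one of any two consecutive iterations. This corresponds to the leading constant $\sqrt{32}/(r\sqrt{1-r})$. Theorem 11 gives progress at every iteration after the first. It replaces $\sqrt{32}$ by $\sqrt5$ for arbitrary barriers, and by $1/2$ for hyperbolic barriers.

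Path-following methods for general cones are developed in [10, 11, 12, 13]. The closest to ours is the full-step method of Papp and Varga [13], which also measures proximity by a norm of the form $\|ts+g(x)\|_x^*$ and uses only the primal barrier. Their analysis covers radii up to $1/4$ and gives the leading constant $8$. The second row of Theorem 11, with $r=1/2$, gives the constant $2$, with one Hessian per iteration in both methods. Hildebrand [8] studies affine sections of the inner and outer second-order cones for general barriers, and develops a short-step method from the projective structure of the barrier.

Finally, iteration bounds can also be lowered by constructing barriers with smaller parameters, as Song and Zhang [15] do for semidefinite programming. That question is separate from ours, since Theorems 7 and 11 take the barrier as given.

## Appendix A. Technical Lemmas

Fix a barrier $f$, a point $x\in K$, and a vector $h$ with $\|h\|_x=r\in(0,1)$. For $t\in[0,1]$, let $H_t$, $\langle\cdot,\cdot\rangle_t$, $\|\cdot\|_t$ and $\|\cdot\|_t^*$ refer to the point $x+th$, and let $T=D^3f(x+th)$. Put
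$$a(t)=\|h\|_t,\qquad v(t)=g(x+th)-g(x)-H_0h.$$
Primes denote derivatives in $t$. We have $v'=H_th$, and $a(t)\le r/(1-rt)$ by (2). If $F$ is a $C^1$ vector function and $w=H_t^{-1}F$, then
$$\big(\|w\|_t^2\big)'=2\langle F',w\rangle-T[h,w,w]. \tag{27}$$

**Lemma 12.** *If $r\le1/2$, then $\|v(1)\|_1^*\le r^2(1+r)$.*

*Proof.* Let
$$F=v+(1-t)H_th,\qquad w=H_t^{-1}F,\qquad y=\|w\|_t,\qquad p=2(1-t)h.$$
Then $F(0)=0$, $F(1)=v(1)$, and $F'=(1-t)T[h,h,\cdot]$. By (27),
$$(y^2)'=T[h,w,p-w].$$
The function $y$ is Lipschitz, and (1) gives $y'\le a\|p-w\|_t$ almost everywhere. This includes interior points where $y=0$, since the derivative vanishes there whenever it exists.

Next let
$$J=-(1-t)\langle v,h\rangle=(1-t)^2a^2-(1-t)\langle w,h\rangle_t.$$
Then $J\ge(1-t)^2a^2-(1-t)ay\ge-y^2/4$, and
$$J'=\langle v,h\rangle-(1-t)a^2=-\langle p-w,h\rangle_t.$$
The function $Y=y+J$ thus satisfies
$$Y(0)=r^2,\qquad Y(1)=\|v(1)\|_1^*,\qquad Y\ge y-\frac{y^2}4,$$
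and, almost everywhere,
$$Y'\le E:=a\|p-w\|_t-\langle p-w,h\rangle_t.$$

We bound $E$ in two ways. Since $\langle p,h\rangle_t=a\|p\|_t$, the triangle and Cauchy–Schwarz inequalities give $E\le2ay$. Also,
$$2(1-t)E=\|p\|_t\|p-w\|_t-\langle p,p-w\rangle_t\le\tfrac12\|p-(p-w)\|_t^2=\tfrac12y^2.$$

Let $[0,\bar t\,]$ be the largest initial subinterval of $[0,1]$ on which $y\le1/2$. On this interval, $0\le y\le\frac87Y$ and $a\le2r$. The two bounds on $E$ then yield, almost everywhere,
$$Y'\le\frac{16Y^2}{49(1-t)}\le\frac{Y^2}{3(1-t)}\qquad\text{and}\qquad Y'\le\frac{32}7\,rY. \tag{28}$$
For $t\le\min\{\bar t,1-e^{-3}\}$, the first differential inequality gives
$$Y(t)\le\frac1{r^{-2}+\frac13\ln(1-t)}\le\frac{r^2}{1-r^2}.$$
The rest of $[0,\bar t\,]$ has length at most $e^{-3}<1/20$. Applying the second inequality of (28) there, we obtain
$$Y\le\frac{r^2}{1-r^2}\,e^{8r/35}\qquad\text{on }[0,\bar t\,].$$

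We claim that $e^{8r/35}\le(1+r)(1-r^2)$ for $0\le r\le1/2$. The left side is convex and the right side is concave, so it suffices to check the endpoints. At $r=0$ the two sides agree. At $r=1/2$ we have $4/35<15/128\le\ln(9/8)$.

Therefore $Y\le r^2(1+r)\le3/8$ on $[0,\bar t\,]$, and so $y\le3/7<1/2$ there. By continuity, $\bar t=1$. Evaluating $Y$ at $t=1$ proves the lemma. □

**Lemma 13.** *For every $r\in(0,1)$, $\|v(1/4)\|_{1/4}^*\le r-r(1-r)/5$.*

*Proof.* Let $0\le t\le1/4$. Write $H_t^{-1}v=u-\beta h$ with $\langle u,h\rangle_t=0$, and put $b=\beta a$ and $Z=\|u\|_t^2$. Then
$$(\|v\|_t^*)^2=b^2+Z,\qquad b(0)=r,\qquad Z(0)=0.$$
Moreover,
$$ab=-\langle v,h\rangle=r^2-\int_0^ta^2\ge r^2-\frac{r^2t}{1-rt}\ge r^2\Big(1-\frac{4t}3\Big)>0. \tag{29}$$

Differentiating $b^2=\langle v,h\rangle^2/a^2$ and using (1), we get
$$(b^2)'=-2ab-T[h,\beta h,\beta h]\le-2ab(1-b).$$
Thus $b$ decreases while it lies in $(0,1)$. By (29), it follows that $0<b\le r$ throughout.

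By (27), $(b^2+Z)'=-2ab-T[h,u-\beta h,u-\beta h]$. Subtracting the formula for $(b^2)'$ gives
$$Z'=2T[h,\beta h,u]-T[h,u,u].$$
For every number $m\ge1$, we conclude from (1) that
$$\begin{aligned}
(b^2)'+mZ'&=-2ab-T[h,\beta h-mu,\beta h-mu]+(m^2-m)T[h,u,u]\\
&\le-2ab(1-b)+2am(2m-1)Z.
\end{aligned} \tag{30}$$

We now choose
$$m(t)=\Big(2-\exp\Big(2\int_t^{1/4}a\Big)\Big)^{-1}.$$
The exponential lies between $1$ and $(1-r/4)^{-2}\le16/9$, so $m$ is finite and at least $1$. Also $m(1/4)=1$ and $m'=-2am(2m-1)$. By (30),
$$(b^2+mZ)'\le-2ab(1-b).$$
Integrating, and using (29) and $b\le r$, we find
$$\big(\|v(1/4)\|_{1/4}^*\big)^2\le r^2-2(1-r)r^2\int_0^{1/4}\Big(1-\frac{4t}3\Big)dt=r^2\Big(1-\frac5{12}(1-r)\Big).$$
The square root of the right side is at most $r\big(1-\frac5{24}(1-r)\big)\le r-r(1-r)/5$. □

The last lemma, like the analysis in [14], rests on the Helton–Vinnikov theorem [6]. We use it in the form given in [9]: if a real homogeneous polynomial $q$ of degree $n$ in three variables is hyperbolic with respect to $(1,0,0)$ and $q(1,0,0)=1$, then
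$$q(\alpha,\beta,\gamma)=\det(\alpha I+\beta U+\gamma W)$$
for some real symmetric matrices $U$ and $W$ of order $n$. The results for arbitrary barriers do not depend on this theorem.

**Lemma 14.** *If $f$ is hyperbolic, then $\|v(1)\|_1^*\le r^2$.*

*Proof.* Write $f=-\ln p$ and fix $w\in\mathbb E$. The polynomial $p$ is hyperbolic with respect to every point of $K$ [4]. Hence there are symmetric matrices $U$ and $W$ with
$$p(\alpha x+\beta h+\gamma w)=p(x)\det(\alpha I+\beta U+\gamma W).$$
Differentiation gives $\operatorname{tr}U^2=\|h\|_x^2=r^2<1$, so $I+U$ is positive definite. Put $\widetilde W=(I+U)^{-1/2}W(I+U)^{-1/2}$. Then $\|w\|_1^2=\operatorname{tr}\widetilde W^2$, where $\|\cdot\|_1$ is the local norm at $x+h$, and
$$\langle v(1),w\rangle=-\operatorname{tr}\big(((I+U)^{-1}-I+U)W\big)=-\operatorname{tr}\big(U^2\widetilde W\big).$$
By the Cauchy–Schwarz inequality,
$$|\langle v(1),w\rangle|\le(\operatorname{tr}U^4)^{1/2}\|w\|_1\le r^2\|w\|_1.$$
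Since $w$ was arbitrary, the lemma follows. □
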